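# Three Gromov Matrices Approximate Every Weighted Graph Within a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex combinations of Gromov matrices have been proposed as a tractable substitute for the exponentially many spanning trees of a network. We determine how many trees such a combination needs in order to reproduce the inverse grounded Laplacian, which extends the Gromov matrix from trees to graphs. For every connected graph with $n$ vertices and arbitrary positive weights, we construct three trees whose average Gromov matrix approximates this matrix spectrally within a factor polylogarithmic in $n$. Each tree has at most $2n$ vertices and need not be a subgraph. The number three is optimal: on a cycle, every combination of two trees loses a factor $\Omega(\sqrt n/\log n)$. We give applications to linear inference and to Laplacian systems.

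**Index Terms:** Gromov matrix, convex combination, graph Laplacian, laminar family, network inference and estimation

## I. Introduction

Many inference problems on networks can be solved exactly when the network is a tree. A general graph is then often handled by selecting one spanning tree and discarding the other edges, as in the source estimators of [2], [3]. Ji, Tang and Tay [1] proposed a richer substitute. They encode a tree by its Gromov matrix and form convex combinations of a few such matrices, typically those of two spanning trees and a diagonal matrix. They report experimental gains, and leave open how the trees should be chosen.

Behind this lies a more basic question: can a bounded number of trees stand in for an arbitrary graph? The following example makes the question precise.

**Example 1.** Each vertex of a graph carries an unknown value, such as a clock offset, and the value at one vertex $s$ is known. Each edge supplies an independent noisy measurement of the difference between its endpoints, with variance equal to its weight. The error covariance of the weighted least squares estimate is the inverse $\Gamma$ of the Laplacian grounded at $s$ [4]. On a tree, $\Gamma$ is the Gromov matrix. On a general graph, it is a convex combination of the Gromov matrices of *all* the spanning trees, suitably reweighted (Proposition 1). A matrix $M$ with $\Gamma\preceq M\preceq\kappa\Gamma$ gives the variance of every linear statistic within a factor $\kappa$.

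In this paper, we show that three trees achieve $\kappa=(\log n)^{O(1)}$ on every connected weighted graph, whereas two trees may need $\kappa=\Omega(\sqrt n/\log n)$. Like the trees synthesized in [1], ours may have extra vertices and need not be subgraphs. The exponent of the logarithm is large, so the result is structural rather than practical. It concerns $\Gamma$, which on a graph with cycles is generally not the covariance of infection times.

The closest earlier work concerns cuts and preconditioners. Räcke [5] showed that one tree approximates all the cuts of a graph within a polylogarithmic factor. Its spectral counterpart is the support tree [6], [7], for which a polynomial loss is unavoidable because a cycle is far from every tree metric [8]. Polylogarithmically many spanning tree *Laplacians* can be added to approximate a graph Laplacian [9], but this gives no formula for the inverse. Fast solvers [10] apply the inverse through a recursion. Three trees also suffice to cover the distances of a planar graph [11], which concerns pairs of vertices rather than all linear statistics. We know of no published polylogarithmic spectral bound for a fixed number of trees, even for unweighted graphs.

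Our proof borrows several ideas. The multilevel expansion follows [12], and the entropy potential is a form of the charging argument for expander decompositions [13]. The random extension in Appendix A adapts [14], using the exponential shifts of [15]. The auxiliary graphs resemble Laakso spaces [16]. The reuse of colors across scales is inspired by [17], and the interleaving in Appendix B by three-page layouts of subdivisions [18].

Section II states the main results, and Section III proves the lower bound. Sections IV and V treat one range of scales. Section VI joins the ranges and constructs the trees. Applications are in Section VII, and Section VIII concludes. Longer proofs are in the appendices.

*Notations:* We write $A\preceq B$ if $B-A$ is positive semidefinite. The indicator of a set $S$ is $\mathbf 1_S$, its edge boundary is $\partial S$, and $b(S)=\sum_{x\in S}b(x)$. A family of sets is *laminar* if any two members are nested or disjoint. The *superlevel sets* of a function $\psi\ge0$ are $\{\psi\ge t\}$ for $t>0$, and its *support* is $\{\psi>0\}$. We use $\log$ for the base 2 logarithm. All implied constants are absolute.

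## II. The Gromov Matrix of a Graph and the Main Results

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, positive edge weights and a base vertex $s$. The *conductance* $c_{xy}$ of an edge is the reciprocal of its weight. The *energy* of $f:V\to\mathbb R$ is
$$\mathcal E(f)=\sum_{xy\in E}c_{xy}(f(x)-f(y))^2 .$$
The grounded Laplacian is the matrix of $\mathcal E$ on functions vanishing at $s$. Its inverse $\Gamma$ is the matrix of Gromov products for the effective resistance metric $R$:
$$\Gamma(u,v)=\tfrac12\big(R(u,s)+R(v,s)-R(u,v)\big).$$
We extend each vector $b$ on $V\setminus\{s\}$ to $V$ so that $b(V)=0$. The Dirichlet and Thomson principles [19] state that
$$b^{\mathsf T}\Gamma b=\max_{f\text{ nonconstant}}\frac{\langle b,f\rangle^2}{\mathcal E(f)}=\min_{I}\sum_{e\in E}\frac{I_e^2}{c_e},\tag{1}$$
where $I$ ranges over the flows with divergence $b$.

**Definition 1.** A *Gromov matrix* is a matrix
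$$M(u,v)=\tfrac12\big(d_T(u,s)+d_T(v,s)-d_T(u,v)\big),\qquad u,v\in V\setminus\{s\},$$
where $T$ is a weighted tree whose vertex set contains $V$. The *distortion* of a positive definite matrix $M$ is the ratio of the largest to the smallest eigenvalue of $\Gamma^{-1}M$.

Associate with each edge of $T$ the set of vertices of $V$ that it separates from $s$. This gives
$$M=\sum_{S\in\mathcal L}w_S\mathbf 1_S\mathbf 1_S^{\mathsf T},\qquad w_S>0,\tag{2}$$
for a laminar family $\mathcal L$ of subsets of $V\setminus\{s\}$. Conversely, if $\mathcal L$ contains all singletons, then (2) is the Gromov matrix of the inclusion tree of $\mathcal L$. This tree has at most $2n$ vertices.

**Proposition 1.** *Choose a spanning tree $T$ of $G$ with probability proportional to $\prod_{e\in T}c_e$. Give each edge of $T$ the reciprocal of the total conductance of its fundamental cut as its weight. The expected Gromov matrix is $\Gamma$.*

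*Proof:* Write $c(F)=\prod_{e\in F}c_e$ and $\tau=\sum_Tc(T)$. By the all minors matrix tree theorem [20],
$$\Gamma=\tau^{-1}\sum_Fc(F)\mathbf 1_{S_F}\mathbf 1_{S_F}^{\mathsf T}.$$
Here $F$ ranges over the spanning forests with two components, and $S_F$ is the component without $s$. The trees containing $F$ have total probability $\tau^{-1}c(F)\sum_{e\in\partial S_F}c_e$. Now apply (2). ∎

This combination may have exponentially many terms. Our main result replaces it by three.

**Theorem 1.** *There is an absolute constant $C$ such that every connected graph with $n\ge2$ vertices, positive edge weights and a base vertex has Gromov matrices $M_1,M_2,M_3$ with*
$$\Gamma\preceq\tfrac13(M_1+M_2+M_3)\preceq C(\log n)^{62}\,\Gamma .$$
*Each of the three trees has at most $2n$ vertices.*

Appendix C shows that the trees can be found with an expected number of real arithmetic operations polynomial in $n$ and the logarithm of the weight ratio.

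**Theorem 2.** *On the unweighted cycle with $n$ vertices, every convex combination of two Gromov matrices has distortion $\Omega(\sqrt n/\log n)$. A single Gromov matrix has distortion $\Omega(n/\log n)$.*

A nonnegative diagonal matrix can be absorbed into (2). The first bound therefore covers the combinations of two trees and a diagonal matrix used in [1]. The second covers the G-convex combinations of [1], each of which is a single Gromov matrix.

## III. A Lower Bound for Two Trees

*Proof of Theorem 2:* Suppose that $\Gamma\preceq M\preceq\kappa\Gamma$, where $M$ is a sum of one or two matrices of the form (2). We first show that each of the laminar families satisfies
$$\sum_Sw_S|B\cap\partial S|^2\le 2(1+\log n)\kappa|B|\quad\text{for every }B\subset E.\tag{3}$$
The upper bound on $M$ implies that, for all real numbers $z_S$,
$$\mathcal E\Big(\sum_Sw_Sz_S\mathbf 1_S\Big)\le\kappa\sum_Sw_Sz_S^2.\tag{4}$$
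In the inclusion forest, join each set to its child of more than half its size, if there is one. This partitions the family into chains. The sets containing a given vertex meet at most $1+\log n$ chains. For an edge $xy$, the nonzero values of $\mathbf 1_S(x)-\mathbf 1_S(y)$ along one chain have the same sign.

Multiply the $z_S$ by independent random signs, one for each chain, and average (4). The Cauchy–Schwarz inequality then gives
$$\sum_e\Big(\sum_{S:\,e\in\partial S}w_Sz_S\Big)^2\le2(1+\log n)\kappa\sum_Sw_Sz_S^2 .$$
For $z_S=|B\cap\partial S|$, we have $\sum_Sw_Sz_S^2=\sum_{e\in B}\sum_{S:\,e\in\partial S}w_Sz_S$. A second application of Cauchy–Schwarz proves (3).

Next, cut the cycle at $s$ and represent its edges, in order, by points on a line. For each maximal run of consecutive vertices of each set $S$, join the two boundary edges of the run by an arc. The runs of a laminar family are laminar, so its arcs do not cross. Draw one family above the line and the other below. We obtain a planar graph with vertex set $E$.

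By the planar separator theorem [21], there is a partition $E=A\cup B\cup A'$ with $|B|\le\sqrt{8n}$, $|A|,|A'|\le2n/3$, and no arc between $A$ and $A'$. For large $n$, we have $|A|\ge n/4$. With one family, the graph is outerplanar and we can take $|B|\le3$.

Let $b$ be the divergence of the clockwise flow $\mathbf 1_A$. By (1), $b^{\mathsf T}\Gamma b=|A|(1-|A|/n)\ge3n/16$. The sum of $b$ over a run is at most 1 in absolute value, and vanishes unless the arc of the run meets $B$. Hence $|b(S)|\le|B\cap\partial S|$, and (3) yields
$$3n/16\le b^{\mathsf T}Mb\le4(1+\log n)\kappa|B|.$$
Both bounds follow. ∎

## IV. Mapping a Network into a Hierarchy of Graphs

Let $N=\max\{n,N_0\}$ and $\ell=\lceil\log N\rceil$. The absolute constant $N_0$ is large enough that each fixed polynomial in $\ell$ used below is smaller than $\sqrt N$. Let $q$ be the power of two in $[20\ell^2,40\ell^2)$, and let $L$ be the least integer with $q^L\ge N^{10}$. Put
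$$m=10\ell,\qquad\beta=q+m+4,\qquad\nu=\beta^{2L}.$$
Then $L\le\ell$, $(\beta/q)^L\le3$, $N^{20}\le\nu\le N^{21}$, and $q^{L-1}$ divides $2^m$.

**Definition 2.** Fix a set of $4N+1$ *labels*. We define graphs $Z_L,\dots,Z_1$, viewed as metric spaces. Each edge of $Z_j$ is an interval of length $\beta^j$, divided into $\beta$ equal *cells*.

(a) $Z_L$ is the complete graph on the labels. Its edges are called *vertical*.

(b) For $j<L$, $Z_j$ contains one copy of $Z_{j+1}$ for each label. The cells of these copies are its *horizontal* edges. Any two copies of the same cell endpoint are joined by a *vertical* edge. A vertex has the label of its copy.

Identifying the copies and collapsing the vertical edges gives a 1-Lipschitz projection $Z_j\to Z_{j+1}$. We write $d$ for the path metrics. The cell endpoints of $Z_1$ are called *nodes*. The diameter of $Z_1$ is at most $4\beta^L$.

The *carrier* of a node $z$ at level $j$ is the smallest vertex or closed edge of $Z_j$ containing the projection of $z$. Let $A_j(z)$ be the set of labels of its vertices, so that $|A_j(z)|\le2$.

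Let $H$ be a network on a set $X$, with conductances $c^H_{xy}\ge0$ and energy $\mathcal E_H$. Assume that $|X|\le2N$ and that all degrees $\sum_yc^H_{xy}$ are at most $\Theta$. For a map $\Phi$ from $X$ to the nodes, write $A_j(x)=A_j(\Phi x)$ and
$$\rho(x)=\Theta+\sum_yc^H_{xy}\,d(\Phi x,\Phi y)^2 .$$
The sets $S_{j,a}=\{x:a\in A_j(x)\}$ are called *clusters*. We can choose $\Phi$ so that functions of small energy are nearly constant on the clusters of every level, with the error measured by $\rho$ itself.

**Proposition 2.** *There is a map $\Phi$ with $\rho(X)=O(N\ell)\Theta$ and the following property. For every $u:X\to\mathbb R$ and $1\le j\le L$, there are numbers $u_{j,a}\in[\min u,\max u]$ such that $D_j(x)=\max_{a\in A_j(x)}|u(x)-u_{j,a}|$ satisfies*
$$\sum_x\rho(x)D_j(x)^2\le K\beta^{2j}\mathcal E_H(u),\qquad K=O(\ell^{10}).\tag{5}$$

*Proof:* See Appendix A. ∎

## V. Three Laminar Families of Functions

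Proposition 2 suggests expanding a function level by level, with separate trees for each level. The next result fits all the levels into three laminar families. It also leaves room for functions at still coarser scales.

Divide each edge of $Z_L$ into three *zones* of consecutive cells, each at least a quarter of the edge. Give them the colors 1, 2 and 3.

**Proposition 3.** *Let $H$ and $\Phi$ be as in Proposition 2. There are a map $\pi:X\to Z_L$ and finitely many nonzero functions $\psi:X\to[0,1]$, called bumps, with the following properties. Each bump has a color in $\{1,2,3\}$ and a cost $w(\psi)\ge\max\{\mathcal E_H(\psi),\Theta/\nu\}$.*

*(a) The point $\pi(x)$ lies in the carrier of $\Phi x$ at level $L$, and $d(\pi x,\pi y)\le3d(\Phi x,\Phi y)$.*

*(b) The superlevel sets of the bumps of each color form a laminar family. At most $7L$ bumps are nonzero at any point. Each support lies in one cluster.*

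*(c) If a continuous function $h$ on $Z_L$ is constant on every zone whose color is not $k$, then $h\circ\pi$ is constant on the support of every bump of color $k$.*

*(d) Every $u:X\to\mathbb R$ has an expansion $u=\sum_\psi\gamma_\psi\psi$ with*
$$\sum_\psi\gamma_\psi^2w(\psi)\le K_1\Big(\mathcal E_H(u)+\nu^{-1}\sum_x\rho(x)u(x)^2\Big),\qquad K_1=O(\ell^{23}).$$

*Proof:* See Appendix B. ∎

We call $\sum_\psi\gamma_\psi^2w(\psi)$ the *cost* of the expansion.

## VI. Iterative Construction of the Three Gromov Matrices

Propositions 2 and 3 cover a polynomial range of scales. To allow arbitrary weights, we apply them in rounds, from large conductances to small ones.

### A. The Networks of the Successive Rounds

Choose $\theta_0>\max_ec_e$, and put
$$\theta_t=\theta_0(N^2/\nu)^t,\qquad\Theta_t=N^5\theta_t,\qquad J=14L,\qquad B=3200J^3K_1 .$$
Note that $\Theta_t/\nu=N^3\theta_{t+1}$. Let $\Pi_t$ be the partition of $V$ into the components formed by the edges with $c_e\ge\theta_t$. Thus $\Pi_{-1}=\Pi_0$ consists of singletons. The rounds are $t=0,\dots,t_*$, where $t_*$ is the first index with $\Pi_{t_*}=\{V\}$.

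Let $Y$ be $Z_L$ rescaled to unit edges, with metric $d_Y$. For $z\in Y$, let $A(z)$ be the labels of the smallest vertex or edge containing $z$. Any $z,z'$ are joined by a geodesic of length at most 2 that uses only labels in $A(z)\cup A(z')$. Its length is at least 1 if these two sets are disjoint.

Round $t$ starts with a measure $\mu_t$ on $V$ and a map $p_t:V\to Y$ such that:

(i) $p_t$ is constant on each part of $\Pi_{t-1}$;

(ii) $A(p_tx)\cap A(p_ty)=\emptyset$ if $x$ and $y$ lie in different parts of $\Pi_t$.

Initially $\mu_0=0$, and $p_0$ sends the vertices to distinct labels.

Let $X_t=\bigcup_xA(p_tx)$, so that $|X_t|\le2N$. By (ii), each label in $X_t$ belongs to one part of $\Pi_t$. A function constant on these parts is therefore also a function on $X_t$. Call a pair of labels *internal* if both belong to the same part. For distinct $a,b\in X_t$, define
$$
\begin{aligned}
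c^t_{ab}={}&\sum_{xy\in E:\ a,b\in A(p_tx)\cup A(p_ty)}c_{xy}\,d_Y(p_tx,p_ty)^2\\
&+\mu_t\{x:A(p_tx)=\{a,b\}\}+\theta_tN^{-3}\,\mathbf 1[ab\text{ is internal}].
\end{aligned}\tag{6}
$$
The network $H_t$ has conductance $Bc^t_{ab}$ on internal pairs and $c^t_{ab}$ on the others. The factor $B$ will make the errors decay from one round to the next. Note that $H_0=G$, and that
$$\mathcal E_{H_t}(r)\le16\,\mathcal E(r)\quad\text{if $r$ is constant on the parts of }\Pi_t.\tag{7}$$

Assume inductively that the degrees of $H_t$ are at most $\Theta_t$. Propositions 2 and 3 give $\Phi_t,\rho_t,\pi_t$ and the bumps of round $t$. We now prepare the next round.

First, *each cluster lies in one part of $\Pi_{t+1}$.* Indeed, let $u$ be the indicator of such a part. By (7), the right side of (5) is at most $16K\nu N^2\theta_{t+1}<\Theta_t/4$. A cluster on which $u$ is not constant would contribute at least $\Theta_t/4$ to the left side.

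Second, internal pairs have conductance at least $\Theta_tN^{-8}$, while $\rho_t(X_t)\le N^2\Theta_t$. Their images under $\Phi_t$ are thus within distance $N^5$. Hence $\pi_t$ maps the labels of each part into a ball of radius $3N^{-5}$ in $Y$.

These balls cover at most half of any zone. Collapse them, and stretch the rest of each zone linearly. This gives a 2-Lipschitz map $\zeta:Y\to Y$ that preserves every zone and fixes its ends. Set
$$p_{t+1}(x)=\zeta(\pi_ta),$$
where $a$ is any label of the part of $\Pi_t$ containing $x$. Property (i) is immediate, and (ii) follows from the first observation and Proposition 3(a). Define $\mu_{t+1}$ by placing the mass $\rho_t(a)/\nu$, for each $a\in X_t$, at a vertex of the part of $a$.

It remains to bound the degrees. Edges inside a part of $\Pi_t$ are collapsed by $p_{t+1}$. For every other edge $xy$, choose $a\in A(p_tx)$ and $b\in A(p_ty)$. The edge contributes at least $c_{xy}$ to $c^t_{ab}$, and $d_Y(p_{t+1}x,p_{t+1}y)\le6\beta^{-L}d(\Phi_ta,\Phi_tb)$. Summing over these edges, we get, for any $F\ge0$ on $X_t$,
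$$\sum_{xy}c_{xy}\,d_Y(p_{t+1}x,p_{t+1}y)^2\big(F(a)+F(b)\big)\le\frac{36}{\nu}\sum_{a\in X_t}\rho_t(a)F(a).\tag{8}$$
With $F=1$, this shows that $H_{t+1}$ has total conductance $O(BN\ell)\Theta_t/\nu\le\Theta_{t+1}$. The induction is complete.

### B. Transferring the Bumps to the Graph

For $u$ on $X_t$, let $\bar u(x)$ be its linear interpolation at $p_t(x)$. For $r$ on $V$, put
$$\|r\|_t^2=\mathcal E(r)+\sum_x\mu_t(x)r(x)^2 .$$

**Lemma 1.** *Each bump $\psi$ of round $t$ gives a function $\hat\psi:V\to[0,1]$, constant on the parts of $\Pi_{t-1}$, such that the following hold.*

*(a) For each color, the superlevel sets of the functions $\hat\psi$ of all rounds form a laminar family.*

*(b) At most $J$ functions of one round are nonzero at any vertex, and $\mathcal E(\hat\psi)\le16J^2w(\psi)$.*

*(c) If $u=\sum\gamma_\psi\psi$ on $X_t$, then $\|\bar u-\sum\gamma_\psi\hat\psi\|_t^2\le50J^3B^{-1}\sum\gamma_\psi^2w(\psi)$. For $t=0$, the difference is zero.*

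*Proof:* Set $\psi=0$ on unused labels, and write $\psi=\sum_i\Delta_i\mathbf 1_{S_i}$ in terms of its superlevel sets. Call each summand a layer. Order the layers of color $k$ in round $t$ by inclusion, with a fixed order among equal sets.

We extend these layers over each edge $ab$ of $Y$, changing them only in its zone of color $k$. Moving from $a$ to $b$, first lower to zero those containing $a$ but not $b$, from smallest to largest. Then raise those containing $b$ but not $a$, from largest to smallest. The layers change linearly and one at a time. A layer of $\psi$ takes the fraction $\Delta_i/(J|\psi(a)-\psi(b)|)$ of the zone. These fractions sum to at most 1, since at most $J$ bumps differ at $a$ and $b$.

Adding the layers gives an extension of $\psi$ with slope at most $4J|\psi(a)-\psi(b)|$ on $ab$. Let $\hat\psi$ be its composition with $p_t$. Claim (b) follows from (6).

Disjoint layers keep disjoint supports, and a larger layer is at full height wherever a smaller one is positive. This proves (a) within a round.

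Next, let $\psi$ belong to round $t$, and let $\phi$ be a bump of the same color from a later round. View $\hat\phi$ as a function on $X_t$. It is constant on the support of $\psi$. For round $t+1$ this is Proposition 3(c), and for later rounds it holds because the support lies in one part of $\Pi_{t+1}$. If $\hat\psi(x)>0$, then $\psi$ is positive at a label of the part of $\Pi_t$ containing $x$. Hence $\hat\phi$ is constant on the support of $\hat\psi$, which proves (a).

For (c), note that each $p_t(x)$ is a label or lies on an internal edge. On internal edges, take the difference between the linear interpolation of $\psi$ and its extension. Set this difference to zero elsewhere. It vanishes at labels and has slope at most $5J|\psi(a)-\psi(b)|$ on $ab$. By (6),
$$\|\bar\psi-\hat\psi\|_t^2\le25J^2\sum_{ab\text{ internal}}c^t_{ab}(\psi(a)-\psi(b))^2\le25J^2w(\psi)/B.$$
Each term of the norm involves at most $2J$ bumps, so Cauchy–Schwarz gives (c). ∎

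**Lemma 2.** *Up to an additive constant, every $f:V\to\mathbb R$ has an expansion $\sum\gamma_\psi\hat\psi$ of cost $O(\ell^{59})\mathcal E(f)$.*

*Proof:* First let $r$ be constant on the parts of $\Pi_t$. By (7) and Proposition 3(d), it has an expansion on $X_t$ of cost at most $16K_1\|r\|_{t+1}^2$. We have $\bar r=r$. The remainder $r'=r-\sum\gamma_\psi\hat\psi$ is constant on the parts of $\Pi_{t-1}$. By Lemma 1(c) and the choice of $B$, it satisfies $\|r'\|_t^2\le\|r\|_{t+1}^2/4$. Repeating down to round 0 gives an exact expansion of $r$, whose cost in round $t-i$ is at most
$$16K_14^{-i}\|r\|_{t+1}^2.\tag{9}$$

Modulo constants, $\mathcal E$ is an inner product. Decompose $f=\sum_{t<t_*}f_t$ orthogonally, where $f_t$ is constant on the parts of $\Pi_t$ and orthogonal to all functions constant on the parts of $\Pi_{t+1}$. Normalize by $\min f_t=0$.

Take a spanning forest of the edges with $c_e\ge\theta_{t+1}$. Every nonempty proper superlevel set $S$ of $f_t$ cuts this forest. Otherwise $S$ would be a union of parts of $\Pi_{t+1}$, although $\mathcal E(f_t,\mathbf 1_S)>0$. Summing the increments over the forest gives
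$$\max f_t^2\le N\mathcal E(f_t)/\theta_{t+1}.\tag{10}$$

Apply (5) to $f_t$ in round $t$ at level $L$, and define $u(a)=(f_t)_{L,a}$ on $X_{t+1}$. We claim that
$$\sum_{ab}c^{t+1}_{ab}(u(a)-u(b))^2=O(K)\mathcal E(f_t).\tag{11}$$
Consider the three terms of (6). For an edge $xy$ with labels $a,b$ chosen as in (8), the relevant differences of $u$ are at most $2D_L(a)+2D_L(b)+|f_t(x)-f_t(y)|$. So (8), (5), (7) and $d_Y\le2$ bound the first term. The second is at most $4\nu^{-1}\sum\rho_tD_L^2$, and (10) bounds the third. This proves (11).

The left side of (11) bounds $\mathcal E(\bar u)$, and $\sum\mu_{t+1}(f_t-\bar u)^2\le\nu^{-1}\sum\rho_tD_L^2$. Hence $\|f_t-\bar u\|_{t+1}^2=O(K)\mathcal E(f_t)$. Moreover, (10) gives
$$\nu^{-1}\sum\rho_{t+1}u^2\le N^8\nu^{-1}\mathcal E(f_t)\le\mathcal E(f_t).$$
Thus $u$ has an expansion in round $t+1$ of cost $O(K_1BK)\mathcal E(f_t)$. By Lemma 1(c), the remainder $r=f_t-\sum\gamma_\psi\hat\psi$ satisfies $\|r\|_{t+1}^2=O(BK)\mathcal E(f_t)$. It is constant on the parts of $\Pi_t$, so (9) applies.

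Altogether, $f_t$ has an expansion whose cost in round $t+1-i$ is $O(4^{-i}K_1BK)\mathcal E(f_t)$. Add these expansions, using Cauchy–Schwarz with weights $2^{-i}$ in each round. The lemma follows from $\sum_t\mathcal E(f_t)=\mathcal E(f)$ and $K_1BK=O(\ell^{59})$. ∎

### C. Proof of Theorem 1

For a bump of round $t$, write $\hat\psi=\sum_i\Delta_i\mathbf 1_{S_i}$ in terms of its superlevel sets in $V$. Define
$$\varphi_i=\sum_{xy\in\partial S_i}c_{xy}|\hat\psi(x)-\hat\psi(y)|,\qquad Q_\psi(b)=\sum_i\frac{\Delta_i\,b(S_i)^2}{\varphi_i+\theta_{t+1}},$$
and let $Q=\sum_\psi Q_\psi$.

*Lower bound.* We have $\sum_i\Delta_i\varphi_i=\mathcal E(\hat\psi)$, $\sum_i\Delta_i\le1$ and $\theta_{t+1}\le w(\psi)$. Therefore
$$\langle b,\hat\psi\rangle^2\le\big(\mathcal E(\hat\psi)+\theta_{t+1}\big)Q_\psi(b)\le17J^2w(\psi)Q_\psi(b).$$
By Lemma 2 and Cauchy–Schwarz, $\langle b,f\rangle^2\le O(\ell^{61})\mathcal E(f)Q(b)$ for all $f$. So (1) gives $b^{\mathsf T}\Gamma b\le O(\ell^{61})Q(b)$.

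*Upper bound.* Let $I$ be the minimizing flow in (1). Then $|b(S_i)|\le\sum_{e\in\partial S_i}|I_e|$. Split this sum at conductance $\theta_{t+2}$. On the larger conductances, apply Cauchy–Schwarz with weights $c_{xy}|\hat\psi(x)-\hat\psi(y)|$. Since $\sum_{i:\,xy\in\partial S_i}\Delta_i=|\hat\psi(x)-\hat\psi(y)|$, we obtain
$$Q_\psi(b)\le2\sum_{e\in E_\psi}\frac{I_e^2}{c_e}+\frac{2N^2}{\theta_{t+1}}\sum_{e:\,c_e<\theta_{t+2}}I_e^2 .$$
Here $E_\psi$ consists of the edges with $c_e\ge\theta_{t+2}$ across which $\hat\psi$ changes.

Such edges also have $c_e<\theta_{t-1}$. An edge therefore lies in $E_\psi$ for at most $2J$ bumps in each of three rounds. For the second term, there are at most $N^2$ bumps per round, and
$$\sum_{t:\,\theta_{t+2}>c_e}2N^4c_e/\theta_{t+1}\le4N^6/\nu\le1 .$$
Hence $Q(b)\le(12J+1)\,b^{\mathsf T}\Gamma b$.

Finally, group the terms of $Q$ by color. Replace each set containing $s$ by its complement, which preserves both $b(S)^2$ and laminarity. By Lemma 1(a), each color gives a matrix of the form (2). Add $\lambda_{\min}(\Gamma)$ times the identity to each, so that all singletons occur. This adds at most $3\Gamma$ in total. Rescaling completes the proof. ∎

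## VII. Applications

Let $M$ be the average in Theorem 1, and let $\kappa=C(\log n)^{62}$.

### A. Linear Inference on Networks

Let a signal $\xi$ have mean zero and covariance $\Gamma$. We observe $A\xi+\eta$, where the noise $\eta$ is centered, independent of $\xi$, and has covariance $\Sigma\succ0$.

**Corollary 1.** *For all $A$, $\Sigma$ and $b$, the best linear estimator of $b^{\mathsf T}\xi$ computed with $M$ in place of $\Gamma$ has mean square error at most $\kappa$ times that of the best linear estimator.*

*Proof:* The estimator with coefficients $h$ has error $(b-A^{\mathsf T}h)^{\mathsf T}\Gamma(b-A^{\mathsf T}h)+h^{\mathsf T}\Sigma h$. Replacing $\Gamma$ by $M$ multiplies this by a factor in $[1,\kappa]$ for every $h$. ∎

The same three trees thus serve every placement of sensors.

Distortion is also an actual statistical loss. Suppose that a scalar $\alpha$ is estimated from $\alpha h+\xi$ by generalized least squares, using a working covariance of distortion $\kappa'$. The largest ratio of its variance to the optimal one, over all $h\ne0$, is $(\kappa'+1)^2/(4\kappa')$ [22]. By Theorem 2, every combination of two trees on the cycle loses a factor $\Omega(\sqrt n/\log n)$ for some $h$.

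### B. Laplacian Systems and Resistances

The matrix $M$ is stored in $O(n)$ numbers and applied to a vector in $O(n)$ operations, by two passes over each tree. Once it is built, conjugate gradients preconditioned by $M$ solve a grounded Laplacian system to relative energy error $\varepsilon$ in $O(\sqrt\kappa\log(2/\varepsilon))$ iterations, with no recursion.

Taking $b=\mathbf 1_{\{u\}}-\mathbf 1_{\{v\}}$ shows that the average of the three tree distances between $u$ and $v$ lies between $R(u,v)$ and $\kappa R(u,v)$.

## VIII. Conclusion

We have shown that three is the least number of trees whose Gromov matrices approximate the inverse grounded Laplacian of every connected weighted graph within a polylogarithmic factor. This gives a worst-case justification for convex combinations of a few Gromov matrices in linear inference, provided that the trees may have extra vertices. The best exponent of the logarithm remains open, as does a construction in nearly linear time.

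## Appendix A: Proof of Proposition 2

By scaling, assume that $\Theta=1$. We choose $\Phi$ by minimizing a potential. The first two lemmas let us split a cluster at small expense.

**Lemma A.1.** *Let $\delta$ be a pseudometric on $X$ of diameter $N^{O(1)}$. Let $F$ be a 1-Lipschitz map from a nonempty set $U\subset X$ to the nodes. Then $F$ has a random extension to $X$, with values in the nodes, such that*
$$\mathbb E\,d(Fx,Fy)^2=O(\ell^3)\big(1+\delta(x,y)^2\big)\quad\text{for all }x,y.$$

*Proof:* Add 1 to all distances between distinct points. It suffices to extend into $Z_1$, since rounding to nodes changes distances by at most 1. Put $r(x)=\delta(x,U)$ and $\Xi=\ln(12N)$.

Take three copies of each point of $U$, called anchors. Fix a geodesic between the images of each pair of anchors. Give the anchors independent unit exponential variables $\xi_v$, and condition on $\max_v\xi_v\le\Xi$. This event has probability at least $1/2$.

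For $x\notin U$, the score of $v$ is $\xi_v-\Xi\ln\delta(x,v)$. Let $\omega_v(x)$ be the positive part of its excess over the third largest score. Almost surely, exactly two of these weights are positive. Let $g(x)$ be their sum. Define $F(x)$ on the geodesic of these two anchors, with barycentric coordinates $\omega(x)/g(x)$.

The three copies of a nearest point of $U$ have scores at least $-\Xi\ln r(x)$. So both selected anchors are within $3r(x)$ of $x$. If $\delta(x,y)\ge r(x)/2$, then $r(y)\le3\delta(x,y)$, and the triangle inequality gives $d(Fx,Fy)=O(\delta(x,y))$.

Otherwise $x,y\notin U$, and each score differs at $x$ and $y$ by at most $\eta=2\Xi\,\delta(x,y)/r(x)$. The normalized weights then differ by at most $16\eta/g(x)$ in $\ell_1$. The at most four anchors involved are within $O(r(x))$ of each other. On the union of the unit edges of a simplex, path distance is at most $\ell_1$ distance. Hence
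$$d(Fx,Fy)=O(r(x))\min\{1,\eta/g(x)\}.$$

Before the conditioning, fix the identities of the top two anchors and all the other scores. By memorylessness, the two excesses dominate independent unit exponentials. After the conditioning, we therefore have $\mathbb P(g(x)\le t)\le2t^2$. Integration gives
$$\mathbb E\min\{1,\eta^2/g(x)^2\}=O\big(\eta^2\log(2+1/\eta)\big).$$
This is $O(\eta^2\ell)$, since $\eta\ge1/r(x)$. The lemma follows. ∎

For a node $z$, let $\lambda_{j,a}(z)$ be the indicator of the label $a$ on the vertices of $Z_j$, interpolated linearly and evaluated at the projection of $z$. This function is $\beta^{-j}$-Lipschitz, and is positive exactly when $a\in A_j(z)$.

Exchanging two labels $a,a'$ at level $j$ is an isometry $\tau$ of $Z_j$. It lifts to the lower levels and preserves the labels at every other level.

**Lemma A.2.** *If $a'\notin A_j(z)$, then $d(z,\tau z)\le4\beta^j\lambda_{j,a}(z)$.*

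*Proof:* Put $\lambda=\lambda_{j,a}(z)$. If $\lambda=0$, then $\tau z=z$. Otherwise the projections of $z$ and $\tau z$ to $Z_j$ are within $2\lambda\beta^j$. For $\lambda<1$, pass through the other end of the vertical edge. For $\lambda=1$, change the label at the nearest vertex.

Descending from level $i+1$ to level $i$ does not increase the distance, unless the projection of $z$ is interior to a vertical edge of $Z_i$. In that case the increase is at most $\beta^i$. Moreover, all higher projections then lie at multiples of $\beta^i$ along their edges, so $\beta^i\le\lambda\beta^j$. The increases thus sum to at most $2\lambda\beta^j$. ∎

Define the potential
$$\Psi(\Phi)=\sum_{j,a}\rho(S_{j,a})\log\big(2\rho(S_{j,a})\big),$$
where the sum is over nonempty clusters. Their masses lie between 1 and $N^{O(1)}$. Let $\mathcal E_S$ be the energy of the edges of $H$ inside $S$.

**Lemma A.3.** *There is $\Lambda=O(\ell^5)$, with $\Lambda\ge1$, such that the following holds. Let $S=S_{j,a}$ and $\chi:S\to[0,1]$. Put $P=\{\chi=1\}$, $Q=\{\chi=0\}$ and $T=S\setminus(P\cup Q)$. If*
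$$\min\{\rho(P),\rho(Q)\}>\Lambda\big(\rho(T)+\beta^{2j}\mathcal E_S(\chi)\big),\tag{12}$$
*then a random map $\Phi'$ satisfies $\mathbb E\Psi(\Phi')\le\Psi(\Phi)-1/4$.*

*Proof:* Let $\mu\ge1$ be the left side of (12). At most $4N$ labels are used at level $j$, so we can let $\tau$ exchange $a$ with an unused label. On $U=X\setminus T$, set $\Phi'=\tau\Phi$ on $P$ and $\Phi'=\Phi$ elsewhere.

Let $h(x)=\lambda_{j,a}(\Phi x)\chi(x)$ on $S$, and $h=0$ outside $S$. Write $d_{xy}=d(\Phi x,\Phi y)$. By Lemma A.2, $\Phi'$ is 1-Lipschitz on $U$ for the pseudometric
$$\delta(x,y)=d_{xy}+4\beta^j|h(x)-h(y)|\le5d_{xy}+4\beta^j|\chi(x)-\chi(y)|\,\mathbf 1[x,y\in S].$$
Extend $\Phi'$ by Lemma A.1, and let $d'_{xy}$ and $\rho'$ be the new distances and masses. There are three kinds of edges.

- The edges meeting $T$ satisfy $\mathbb E\sum c^H_{xy}(d'_{xy})^2=O(\ell^3)(\rho(T)+\beta^{2j}\mathcal E_S(\chi))$. Here we use that degrees are at most 1.
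- Between $P$ and $Q$, we have $d'_{xy}\le d_{xy}+4\beta^j$. For $0<\varepsilon\le1$, the positive increases of $c^H_{xy}d_{xy}^2$ therefore sum to at most $\varepsilon\mu+32\varepsilon^{-1}\beta^{2j}\mathcal E_S(\chi)$.
- All other edges keep their lengths, because $\tau$ is an isometry fixing $\Phi(X\setminus S)$.

Consequently, $W=\rho'(T)+\sum_{x\in U}(\rho'(x)-\rho(x))_+$ satisfies
$$\mathbb EW\le2\varepsilon\mu+O(\ell^3+\varepsilon^{-1})\big(\rho(T)+\beta^{2j}\mathcal E_S(\chi)\big).$$

To compare the potentials, first delete $T$ and split $S$ into $P$ and $Q$, keeping the old masses. This lowers $\Psi$ by at least $\mu$. Then restore $T$ and update the masses. Each point belongs to at most $2L$ clusters, so this raises $\Psi$ by $O(\ell^2)W$.

Take $\varepsilon$ to be a small constant times $\ell^{-2}$. The expected change is at most $-\mu/2+O(\ell^5)(\rho(T)+\beta^{2j}\mathcal E_S(\chi))$. For a suitable $\Lambda$, this is at most $-\mu/4$. ∎

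We now prove Proposition 2. Let $\Phi$ minimize $\Psi$ over the finitely many maps. Comparison with a constant map gives $L\rho(X)\le\Psi(\Phi)\le L|X|\log(2|X|)$, which is the required mass bound. By minimality, (12) never holds.

Fix a cluster $S=S_{j,a}$, and let $u_{j,a}$ be a $\rho$-median of $u$ on $S$. Let $v$ be the positive or the negative part of $u-u_{j,a}$. Put $\epsilon=1/(8\Lambda)$ and
$$\chi_t=\min\{1,(v-t)_+/(\epsilon t)\},\qquad t>0.$$
The set $\{\chi_t=0\}$ has at least half the mass of $S$. Hence, within $S$,
$$\rho\{v\ge(1+\epsilon)t\}\le\Lambda\rho\{t<v<(1+\epsilon)t\}+\Lambda\beta^{2j}\mathcal E_S(\chi_t).\tag{13}$$
If $I$ is the interval between $v(x)$ and $v(y)$, then
$$\int_0^\infty(\chi_t(x)-\chi_t(y))^2\,2t\,dt\le\frac{2|I|}{\epsilon^2}\int_0^\infty\big|I\cap[t,(1+\epsilon)t]\big|\frac{dt}t\le\frac{2|I|^2}\epsilon .$$
Integrating (13) against $2t\,dt$ therefore gives
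$$\big((1+\epsilon)^{-2}-2\epsilon\Lambda\big)\sum_S\rho v^2\le16\Lambda^2\beta^{2j}\mathcal E_S(v).$$
The coefficient on the left is at least $1/2$. Adding the two parts, we get
$$\sum_S\rho\,(u-u_{j,a})^2\le32\Lambda^2\beta^{2j}\mathcal E_S(u).\tag{14}$$
Each edge lies in at most two clusters of level $j$. Summing over $a$ proves (5) with $K=64\Lambda^2$. ∎

## Appendix B: Proof of Proposition 3

We construct the bumps on the graphs $Z_j$, $j<L$. We arrange that at most two colors vary on any cell, which leaves the third color available at the next lower level.

### A. Modified Projections

Orient every edge of $Z_j$, $j<L$. Its $\beta=q+m+4$ cells are, in order, two *entry cells*, $q$ cells forming the *bridge*, *stages* $0,\dots,m$, and one *exit cell*.

Define $\sigma:Z_j\to Z_{j+1}$ to agree with the projection on vertices and vertical edges. On a horizontal edge that is a copy of a cell, $\sigma$ maps the bridge linearly onto that cell and is constant on each side of the bridge. This map is $(\beta/q)$-Lipschitz, so all its iterates are 3-Lipschitz. We view a function on $Z_j$ as a function on the lower levels through $\sigma$, and on $X$ through $\Phi$.

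By induction on the level, the iterates of $\sigma$ send a node into its carriers. Thus $\pi=\sigma^{L-1}\circ\Phi$ satisfies (a).

An *interval of depth $h$* is one of the $q^h$ equal parts of a cell. Under $\sigma^h$, a cell of $Z_{j-h}$ goes onto an interval of depth $h$ in $Z_j$, or to an endpoint of one. In particular, nodes go to endpoints of intervals of depth $j-1$.

### B. The Bumps on an Edge

An edge of level $j<L$ is *live* if it is vertical, or if it is a copy of a bridge cell of a vertical edge of level $j+1<L$.

Consider an edge $e$ of level $j<L$, from $v$ to $v'$. It has a color $k=k(e)$, chosen in Part C. Pick $k'\notin\{1,k\}$, and let $k''$ be the color other than $k$ and $k'$.

For $i<m$, let $h_i$ be the least integer with $q^{h_i}\ge2^i$. The first $2^i$ intervals of depth $h_i$ in stage $i$ are its *windows*. Divide each window into eight equal *letters*, of types
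$$I_R\ \ I_R\ \ I_P\ \ O_P\ \ O_R\ \ I_P\ \ O_P\ \ O_R .$$
Each letter is a union of intervals of depth $h_i+1$. Divide stage $m$ into $2^{m+1}$ equal letters, of types $I_R,I_P,I_R,I_P,\dots$.

A function *rises* on a union of intervals if it increases from 0 to 1 at a constant rate there. *Falling* is defined similarly. Each function in the following table is constant elsewhere on $e$ and vanishes outside $e$. The symbol $*$ stands for $P$ or $R$.

| Function | Rises on | Falls on | Color |
|---|---|---|---|
| $F$ | first entry cell | second entry cell | $k'$ |
| $B^P_{-1}$ | second entry cell | $I_P$ letters of stage 0 | $k$ |
| $B^R_{-1}$ | bridge | $I_R$ letters of stage 0 | $k$ |
| $B^*_i$, $0\le i<m$ | $O_*$ letters of stage $i$ | $I_*$ letters of stage $i+1$ | $k'$ for even $i$, $k$ for odd $i$ |
| $U$ | stage $m$ | exit cell | $k'$ |

Each window of stage $i$ also has four *local functions*, of color $k''$ and scaled to height $2^{-i-1}$. Each rises on one letter and falls on another. The pairs of letters are $(1,8),(2,5)$ for type $R$, and $(3,4),(6,7)$ for type $P$.

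On edges that are not live, we omit all functions of type $R$. Finally, each vertex $v$ has a function $V_v$ of color 1. It equals 1 at $v$ and falls to zero across the adjacent cell of every incident edge.

The stages interleave the two types more and more finely, until the nodes cannot distinguish them. To make this precise, let $\Sigma^*$ be the sum of all functions of type $*$ on $e$. In stage $i<m$, the changes of the local functions cancel those of $B^*_{i-1}$ and $B^*_i$, letter by letter. So $\Sigma^*=1$ on these stages. In stage $m$, we have $\Sigma^*+U=1$ at all multiples of $2^{-m}$ of the cell. These points include the images of all nodes.

Now let $\alpha$ be a function on the vertices of $Z_j$ that has equal values at the ends of each edge that is not live. Let $\mathcal I\alpha$ be its interpolation that is linear on the bridges and constant on the other cells. At all nodes,
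$$\mathcal I\alpha=\sum_v\alpha(v)V_v+\sum_{e=(v,v')}\Big[\alpha(v)(F+\Sigma^P)+\big(\alpha(v')-\alpha(v)\big)\Sigma^R+\alpha(v')U\Big].\tag{15}$$

The functions $V_v,F,B_i^*,U$ are bumps of level $j$. A local function of stage $i$ is instead moved down to level $j'=j-1-h_i$. If $j'<1$, it vanishes at all nodes and is discarded. Otherwise, for each edge of $Z_{j'}$ that maps onto its window, take its pullback on that edge, extended by zero. These *pieces* are bumps of level $j'$, and their sum is the local function.

### C. Choice of the Colors

For a cell $c$ of $Z_j$, call a color *active* if a bump of that color and of level at least $j$ is nonconstant on $c$. Here we count every function $h$ allowed in (c) as a bump of level $L$ and color $k$.

We claim that at most two colors are active. Starting from $c$, apply $\sigma$ as long as the image lies in the bridge of a horizontal edge. We stop at an interval $\omega$ inside a cell $c^*$ of an edge $e^*$. Bumps above the level of $e^*$ are constant on $c$. On the bridges passed, only the functions $B^R_{-1}$ and the pieces can vary. There are four cases.

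1. The edge $e^*$ has level $L$. Only the color of the zone can be active.
2. The cell $c^*$ lies in the bridge of a vertical edge. Only $B^R_{-1}$ on $e^*$ and $B^R_{-1}$ on the live edge just below it can vary.
3. The cell $c^*$ is an entry cell, stage $m$ or the exit cell. Only two colors vary on it, and nothing varies on the bridges passed.
4. The cell $c^*$ is stage $i<m$. If $\omega$ has depth at most $h_i$, the pieces have level below $j$, so only the colors $k,k'$ of $e^*$ can be active. Otherwise $\omega$ lies in one letter or outside the windows. Then only $k''$ and one of $k,k'$ can be active.

This proves the claim. We choose the colors from the top level down. Vertical edges receive any color. A horizontal edge receives a color that is not active on the cell of which it is a copy. By case 4, the color of a piece on this edge is not active on that cell either.

It follows that *every bump is constant on the support of every bump of the same color and lower level*. Indeed, $\sigma$ maps the lower support to a point, unless it meets the bridge of a horizontal edge. In that case the lower bump is $B^P_{-1}$, $B^R_{-1}$ or a piece, and its color is not active on the cell above.

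Within one level, bumps of the same color have disjoint supports, with three exceptions.

- The function $B^P_{-1}$ equals 1 on the support of $B^R_{-1}$ and of any piece on its edge.
- The four pairs of letters do not cross. So of two overlapping pieces, one is constant on the support of the other.
- For $i\ge0$, the $O$ letters of stage $i$ and the $I$ letters of stage $i+1$ have the same alternating pattern of types, in reverse order. Hence $B_i^P$ and $B_i^R$ are both nondecreasing functions of the single function that rises on all these $O$ letters and falls on all these $I$ letters.

In each case the superlevel sets are laminar. Add the indicators of the points of $X$ as bumps of color 1, and discard the bumps that vanish on $X$. We have proved (c) and the laminarity in (b).

### D. Cost of the Expansion

The *origin* of a bump is the vertex or edge at which it was introduced in Part B. The origin of a piece is that of its local function.

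At each point, at most seven bumps with origin in $Z_j$ are nonzero. If such a bump is nonzero at $x$, its origin lies in the carrier of $\Phi x$ at level $j$. So its support lies in one cluster, and (b) is proved.

Measured in cell lengths, all slopes in Part B are at most $4q$. A bump with origin in $Z_j$ is therefore $12q\beta^{1-j}$-Lipschitz on $Z_1$. Set
$$w(\psi)=(12q\beta^{1-j})^2\rho(\{\psi>0\}),\qquad w(\mathbf 1_{\{x\}})=\rho(x).$$
These costs are at least $\mathcal E_H(\psi)$ and at least $\Theta/\nu$.

Given $u$, take the numbers $u_{j,a}$ from Proposition 2. For $j<L$, let $g_j$ be the interpolation by $\mathcal I$ of the function equal to $u_{j,a}$ at vertices of label $a$. Put $g_L=0$.

The function $g_{j+1}$ varies only on the bridges of vertical edges, and is linear there. Hence $g_j-g_{j+1}\circ\sigma=\mathcal I\alpha_j$, where $\alpha_j$ has equal values at the ends of each edge that is not live. Expand these differences by (15). Their sum is $g_1$. Expand $u-g_1$ in indicators of points.

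Suppose that a bump with origin in $Z_j$ is nonzero at $x$. Each vertex $v$ of its origin lies in the carrier of $\Phi x$ at level $j$, and $\sigma(v)$ lies in the carrier at level $j+1$. Therefore
$$|\gamma_\psi|\le2\big(D_j(x)+D_{j+1}(x)\big),$$
where $D_L(x)$ is to be replaced by $|u(x)|$. Also $|u-g_1|\le D_1$. With the same replacement, the total cost is at most
$$\sum_x\rho D_1^2+O(q^2)\sum_{j<L}\beta^{2-2j}\sum_x\rho\,(D_j^2+D_{j+1}^2).$$
By (5), this proves (d) with $K_1=O(Lq^2\beta^4K)=O(\ell^{23})$. ∎

## Appendix C: Computing the Trees

We count exact operations on real numbers, including square roots, logarithms and sampling of exponential variables. With $\theta_0=2\max_ec_e$, there are $O(1+\log(\max_ec_e/\min_ec_e))$ rounds. In each round, every step is explicit except for the minimization of $\Psi$, which we replace by local search from a constant map.

For each cluster, test (14) with the $\rho$-mean in place of the median. This is a test of positive semidefiniteness. If all tests succeed, the conclusions of Proposition 2 hold, since $\Psi$ has never increased.

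Otherwise we obtain a function for which (13) fails on a set of $t$ of positive measure. Between its $O(N)$ breakpoints, (13) is a quadratic inequality in $1/t$, so such a $t$ can be found. Sample the map of Lemma A.3 until $\Psi$ drops by at least $1/8$. Since $0\le\Psi\le N^2$ at the current map, each trial succeeds with probability at least $1/(8N^2)$. At most $8N^2$ improvements occur.

The graphs $Z_j$ are never stored. Merging labels at any level induces a 1-Lipschitz retraction. A geodesic between two nodes can therefore be found in the subgraph that uses only their own labels, at most four per level. This subgraph has $(O(\beta))^L=N^{O(1)}$ nodes. The at most $7L$ bumps that are nonzero at a point are read off from its images under $\sigma$. Each round thus takes an expected polynomial number of operations.
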